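# Towards the Generalization of Contrastive Self-Supervised Learning without a Divergence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive self-supervised learning trains an encoder without labels, yet the result often classifies well. Huang et al. (2023) explain this by an error bound for $(\sigma,\delta)$-augmentations, which assumes that the learned class centers diverge. We sharpen their theorem and then remove this assumption. We first find the exact divergence threshold, and obtain a bound that contains theirs and applies to every bounded Lipschitz encoder. We then prove that the downstream error is at most linear in the InfoNCE loss in excess of an explicit reference value, up to concentration and alignment terms. For balanced classes, the dependence on the numbers of classes and negatives is optimal. The alignment term can also be dropped below a sharp threshold on the number of views. Finally, for $K$ separated classes of comparable size, $m$ views and dimension $d$, every InfoNCE minimizer has error at most $(1-\sigma)+O(m/K+K/d)$, provided that the concentration reaches a fixed level. The leading term cannot be improved.

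## 1 Introduction

Contrastive Self-Supervised Learning (SSL) pulls together augmented views of one sample. It avoids collapse through negative samples (Chen et al., 2020) or decorrelation (Zbontar et al., 2021). Huang et al. (2023) trace its downstream success to three factors: *alignment*, *divergence* and *concentration*. Their main theorem bounds the error by $(1-\sigma)+R_\varepsilon$ whenever all pairs of class centers have a small enough inner product. Here $1-\sigma$ is the mass that the augmentation fails to concentrate, and $R_\varepsilon$ is the mass of poorly aligned samples.

This leaves three questions open. How much divergence is really needed? Does the InfoNCE loss supply it? Can anything be guaranteed for a minimizer of the loss, with no hypothesis on the geometry that it has learned? The second question is not settled by their analysis of InfoNCE, because its upper bound on the inner product of two centers always exceeds $1$ (Section 4.1).

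The difficulty is one of scale. With $K$ classes and one negative sample, merging the classes in pairs ruins half of the predictions but raises the loss by only $O(1/K)$. An estimate with an additive slack of order $1-\sigma$ cannot detect this. Our starting point is that spreading out a class also *lowers* the loss by only $O(1/K)$ per unit of variance. We compute this rate exactly by semidefinite duality, and compare it with the costs of merging and of misalignment.

Our contributions are: 1) the exact divergence threshold, and a strict strengthening of the main theorem of Huang et al. (Theorem 1); 2) linear control of $R_\varepsilon$ and of the intra-class variance by alignment (Theorem 2); 3) error bounds for the InfoNCE and cross-correlation losses with no divergence assumption (Theorems 3 and 5); 4) the bound $(1-\sigma)+O(m/K+K/d)$ for InfoNCE minimizers, with neither divergence nor alignment assumed (Theorem 4); 5) lower bounds for the threshold, the loss coefficient and the leading term (Theorem 6). All results concern population losses.

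## Related Work

**Guarantees for $(\sigma,\delta)$-Augmentations.** Waida et al. (2023) refine the theorem of Huang et al. in a kernel setting. Duan et al. (2024) and Jiao et al. (2025; 2026) obtain end-to-end bounds by designing new objectives. The most recent of these has the form $(1-\sigma)+O(m\sqrt{\text{loss}})$. It needs a transport identifiability assumption and a margin above $4L\delta+8\varepsilon+12(1-\sigma)$. We treat the standard losses, our rates are linear in the alignment loss, and a margin above $2L\delta+4\varepsilon+4(1-\sigma)$ suffices.

**Guarantees for Contrastive Losses.** Arora et al. (2019) pass to class means by Jensen's inequality, a step that we reuse. They assume conditionally independent positives, as do Awasthi et al. (2022), who prove that the simplex is optimal for balanced classes. Wang et al. (2026) drop independence and bound the error through an internal discrepancy. Their bound subtracts only a class-collision term from the loss, so it stays positive even for the ideal unit-norm encoder, where ours is zero. HaoChen et al. (2021) analyze minimizers of the spectral loss, and Parulekar et al. (2023) analyze InfoNCE over restricted function classes. HaoChen & Ma (2023) assume an intra-class variance inequality of the kind that we derive. Turning such variances into nearest-center error is a known step (Galanti et al., 2022; Luthra et al., 2026).

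**Class Collapse.** Nguyen et al. (2026) study the convex program that defines our reference value, and show that its solution can merge rare classes. They optimize over unit-norm class means. Theorem 6(a) shows that non-collapsed encoders can go below that value. Lee et al. (2025) find a sharp collapse threshold for a mixture of supervised and instance-wise losses. It is the closest precedent for our threshold, which concerns augmentations, arbitrary class proportions and any number of negatives.

## 2 Problem Formulation

A sample $x$ lies in one of $K\ge2$ latent classes $C_1,\dots,C_K$. Its label is $y$, and $p_k=\mathbb P[y=k]>0$. Views $x_1,x_2$ are drawn independently from a distribution on a set $A(x)\ni x$. The encoder $f$ maps views to $\mathbb R^d$, is $L$-Lipschitz, and satisfies $\|f\|\le1$. Any other radius reduces to this one by rescaling.

The class centers are $\mu_k=\mathbb E[f(x_1)\mid y=k]$. We study
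$$G_f(x)=\arg\min_k\|f(x)-\mu_k\|,\qquad \operatorname{Err}(G_f)=\mathbb P[G_f(x)\ne y],$$
with ties resolved by the smallest index. Let $d_A(x,x')=\min_{v\in A(x),\,v'\in A(x')}\|v-v'\|$.

**Definition 1** (Huang et al., 2023)**.** $A$ is a *$(\sigma,\delta)$-augmentation* if every class has a subset $C_k^0$ of probability at least $\sigma p_k$ in which all pairs satisfy $d_A\le\delta$.

We assume this throughout. Let $S_\varepsilon$ be the set of $x$ for which $f(A(x))$ has diameter at most $\varepsilon$, and let $R_\varepsilon=\mathbb P[x\notin S_\varepsilon]$. The alignment, variance and divergence of class $k$ are
$$a_k=\tfrac12\mathbb E[\|f(x_1)-f(x_2)\|^2\mid y=k],\quad V_k=\mathbb E[\|f(x_1)-\mu_k\|^2\mid y=k],\quad \Gamma_k=\min_{\ell\ne k}\|\mu_k-\mu_\ell\|.$$
We put $a=\sum_kp_ka_k=\frac12\mathcal L_{\rm align}(f)$ and $V=\sum_kp_kV_k$.

## 3 Generalization Guarantee with the Exact Divergence Threshold

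Fix $\varepsilon\ge0$ and let $D=L\delta+2\varepsilon$. Theorem 1 of Huang et al. (2023) gives $\operatorname{Err}(G_f)\le(1-\sigma)+R_\varepsilon$ for unit-norm encoders that satisfy
$$\mu_k^\top\mu_\ell<1-\rho-\sqrt{2\rho}-\Delta/2\qquad\text{for all }k\ne\ell,\tag{1}$$
where $\rho=2(1-\sigma)+R_\varepsilon/p_{\min}+\sigma D$ and $\Delta=1-\min_k\|\mu_k\|^2$. To state the exact condition, define
$$\alpha_k=\mathbb P[x\notin C_k^0\cap S_\varepsilon\mid y=k],\qquad \psi(\alpha,D)=\frac{2(1-\alpha)D+4\alpha}{1+\alpha}.$$

**Lemma 3.1.** *If $\Gamma_k>\psi(\alpha_k,D)$, then $G_f$ is correct on all of $C_k^0\cap S_\varepsilon$. For any $\alpha_k,D\in[0,1)$, no smaller threshold has this property for all encoders with $\|f\|\le1$.*

**Theorem 1.** *Every $L$-Lipschitz encoder with $\|f\|\le1$ satisfies the following.*

*(a)* $\operatorname{Err}(G_f)\le(1-\sigma)+R_\varepsilon+\mathbb P[\Gamma_y\le\psi(\alpha_y,D)]$.

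*(b) Whenever $2D+4(1-\sigma)<\Gamma\le2$,*
$$\operatorname{Err}(G_f)\le(1-\sigma)+\frac{4R_\varepsilon}{\Gamma-2D-4(1-\sigma)}+\mathbb P[\Gamma_y<\Gamma].$$

*(c) If $\|f\|=1$ and (1) holds, then $\Gamma_k>2\sqrt\rho\ge\frac{4\rho}{1+\rho}\ge\psi(\alpha_k,D)$ for all $k$. In particular, the last term in (a) vanishes.*

All proofs are in the appendix. By part (c), Theorem 1 contains the earlier theorem and lowers the required distance from order $\sqrt\rho$ to order $\rho$. Part (b) has no factor $1/p_{\min}$. Also, a class with poor divergence now costs only its own mass, and no longer voids the guarantee.

### 3.1 Upper Bound $R_\varepsilon$ and $V_k$ via Alignment

Alignment is an average over views, so it controls a given view only if nearby views are sampled often enough.

**Definition 2.** $A$ is *$(m,h)$-regular* if $\mathbb P[\|x_1-v\|\le h\mid x]\ge1/m$ for all $x$ and all $v\in A(x)$.

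A uniform choice among $m$ transformations is $(m,0)$-regular. Huang et al. use an equal mixture of $m_0$ discrete transformations and an $M_0$-Lipschitz family indexed by $[0,1]^n$. For $0<h\le M_0\sqrt n$, that model is $(m,h)$-regular with $m=2\max\{m_0,(M_0\sqrt n/h)^n\}$, because each parameter lies in a subcube of side $h/(M_0\sqrt n)$.

From now on $A$ is $(m,h)$-regular. Put $\eta=L(\delta+2h)$ and
$$(\Lambda,\kappa)=\begin{cases}\big(m,\ 4(1-\sigma)\big)&\text{if }\eta=0,\\ \big(3m,\ 4(1-\sigma)+2\eta^2\big)&\text{if }\eta>0.\end{cases}$$

**Theorem 2.** *For every $\varepsilon>2Lh$ and every class $k$,*
$$R_\varepsilon\le\frac{2m\,\mathcal L_{\rm align}(f)}{(\varepsilon-2Lh)^2},\qquad V_k\le\Lambda a_k+\kappa.$$

In the mixed model, $h=\varepsilon/(4L)$ gives $R_\varepsilon=O(\varepsilon^{-n-2}\mathcal L_{\rm align})$ for small $\varepsilon$. The earlier bound is $O(\varepsilon^{-2n-1}\sqrt{\mathcal L_{\rm align}})$.

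## 4 Contrastive Losses Replace the Divergence Assumption

In this section $\|f\|=1$, so that $V_k=1-\|\mu_k\|^2$.

### 4.1 InfoNCE Loss

Let $z=f(x_1)$ and $z^+=f(x_2)$. Let $z_1,\dots,z_N$ encode views of independent samples with labels $y_1,\dots,y_N$. At inverse temperature $\beta>0$,
$$\mathcal L_{\rm InfoNCE}(f)=\mathbb E\log\Big(1+\sum_{j=1}^Ne^{\beta(z^\top z_j-z^\top z^+)}\Big).$$

For $N=\beta=1$, Theorem 3 of Huang et al. bounds $\mu_k^\top\mu_\ell$ by $\log\big(e^{(\mathcal L_2+\tau)/(p_kp_\ell)}-e^{1-\varepsilon}\big)$, where $\tau\ge0$ and $\mathcal L_2=\mathbb E\log(e^{z^\top z^+}+e^{z^\top z_1})$. Both inner products have nonnegative mean, so $\mathcal L_2\ge\log2$. As $p_kp_\ell\le1/4$, the bound is at least $\log(16-e)>1$. Hence it never implies (1).

We instead compare $f$ with the best encoder that is constant on each class. For a symmetric $K\times K$ matrix $Q$, let
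$$\Phi(Q)=\mathbb E\log\Big(1+\sum_je^{\beta(Q_{yy_j}-1)}\Big).$$
This function is strictly convex. Let $Q^*$ be its minimizer over positive semidefinite matrices with unit diagonal, and define
$$\mathcal E(f)=\mathcal L_{\rm InfoNCE}(f)-\Phi(Q^*),\qquad\gamma=1-\max_{k\ne\ell}Q^*_{k\ell},\qquad t=e^{-\beta\gamma},\qquad T=\frac{1-t}{1+t}.$$
The excess loss $\mathcal E$ can be negative, and we write $\mathcal E_+=\max\{\mathcal E,0\}$.

At $Q^*$, the softmax weight of the $j$-th negative is $\pi_j^*=e^{\beta(Q^*_{yy_j}-1)}/\big(1+\sum_ie^{\beta(Q^*_{yy_i}-1)}\big)$. Set
$$w_{k\ell}=N\,\mathbb E[\pi_1^*\mid y=k,\,y_1=\ell],\qquad W_k=\sum_\ell p_\ell w_{k\ell},\qquad\theta_k=\frac1{W_k}\sum_\ell p_\ell\,\frac{w_{k\ell}+w_{\ell k}}2\,Q^*_{k\ell}.$$
Finally, let $\theta=\max_k\theta_k$ and $\omega=p_{\min}\min_kw_{kk}$. These constants depend only on $(p,\beta,N)$.

**Lemma 4.1.** *Every unit-norm encoder satisfies*
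$$\mathcal E(f)\ \ge\ \beta\sum_kp_kW_k\,(a_k-\theta_kV_k)+\frac\omega8\,\mathbb E\,(T-\beta\Gamma_y)_+^2.$$

Thus the loss charges for misalignment and for nearby centers, and it rewards intra-class variance at the relative rate $\theta_k$. Theorem 2 limits this reward, which leads to the following guarantee.

**Theorem 3.** *Suppose $\gamma>0$. There is a constant $C=C(p,\beta,N)$ such that every $L$-Lipschitz unit-norm encoder, in any dimension, satisfies*
$$\operatorname{Err}(G_f)\le C\,\big(\mathcal E_++\kappa+\Lambda a\big).\tag{2}$$
*If $\Lambda\theta<1$, then also*
$$\operatorname{Err}(G_f)\le\frac{C}{1-\Lambda\theta}\,\big(\mathcal E_++\kappa\big).\tag{3}$$
*For balanced classes, $\gamma=K/(K-1)$, and both bounds hold with $H\mathcal E_+$ in place of $\mathcal E_+$, where*
$$H=1+\frac{2K}N+Kt,\qquad C=\frac{96(1+\beta)^2}{\tanh^3(\beta/2)}.$$
*In that case $1+\frac{Kt}{1-t}\le\frac1\theta\le1+\frac{2Kt}{1-t}$, with equality on the right when $N=1$.*

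The condition $\gamma>0$ concerns only $(p,\beta,N)$, and it is necessary. If $\gamma=0$, then on one-point classes the encoder with Gram matrix $Q^*$ has $\mathcal E=\kappa=a=0$ but merges two classes.

For balanced classes, the constant in front of $\kappa$ is free of $K$, $N$ and $d$. For $N=\beta=1$ and large $K$, bound (3) applies once $\Lambda$ is below about $1.16K$.

For near-minimizers of the loss, we can reduce the coefficient of $1-\sigma$ to one and remove the term $\eta^2$.

**Theorem 4.** *Suppose $\sigma\ge0.95$, $\eta\le0.05$, $d\ge K$, and $\frac1{BK}\le p_k\le\frac BK$ for all $k$. Suppose that views from different classes are at least $2/L$ apart. If $f$ minimizes $\mathcal L_{\rm InfoNCE}$ up to an additive $\xi\ge0$ among all $L$-Lipschitz maps into the unit sphere of $\mathbb R^d$, then*
$$\operatorname{Err}(G_f)\le(1-\sigma)+C(\beta,B)\Big(\frac mK+\frac Kd+K\xi\Big)$$
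*for every number of negatives $N$.*

The separation hypothesis is a property of the data, and it lets the classes be rotated independently. Nothing is assumed about the centers or the alignment of $f$. The bound is informative when $m\ll K\ll d$, and our constant is exponential in $\beta$. Outside that range, Theorem 3 is the relevant result.

### 4.2 Cross-Correlation Loss

Following Huang et al., take a centered encoder of norm $\sqrt d$, which we write as $\sqrt d f$. Let $F=d\,\mathbb E[f(x_1)f(x_2)^\top]$. The two parts of the loss are $\mathcal L_1^{\rm Cross}=\sum_i(1-F_{ii})^2$ and $\mathcal L_2^{\rm Cross}=\|F-I_d\|_F^2$.

**Theorem 5.** *If the classes are balanced and $\mathbb Ef(x_1)=0$, then*
$$\operatorname{Err}(G_f)\le\frac{8K}{d^2}\Big(\mathcal L_2^{\rm Cross}-\frac{d^2}{K-1}+d\Big)+128\Big(\kappa+\Lambda\sqrt{\mathcal L_1^{\rm Cross}/d}\Big).$$

The first bracket vanishes when the classes are mapped to the vertices of a regular simplex. Again, no divergence condition appears.

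## 5 Worst-Case Study of the Guarantees

**Theorem 6.**

*(a) For any $(p,\beta,N)$ and any integer $m$ with $m\theta>1$, there are a $(1,0)$-augmentation with $m$ equally likely views and a Lipschitz unit-norm encoder such that $\mathcal E(f)<0$ and $\operatorname{Err}(G_f)>0$.*

*(b) For balanced classes and any $(K,\beta,N)$, there is an instance with $\kappa=a=0$ and $\operatorname{Err}(G_f)\ge H\mathcal E(f)/12>0$.*

*(c) Fix $K,d,L,\sigma$ and $\zeta>0$. There is an unlabeled distribution, with $m=1$ and $\delta=h=0$, that has the following property. For every encoder into $\mathbb R^d$, some balanced labeling with $2/L$-separated classes satisfies Definition 1 and gives $\operatorname{Err}(G_f)\ge(1-\sigma)(1-1/K)-\zeta$.*

For the augmentations in (a), $\Lambda=m$ and $\kappa=0$. So (3) holds when $m\theta<1$ and fails for every constant when $m\theta>1$. Part (b) shows that the factor $H$ is optimal in $K$ and $N$. Part (c) shows that no method which ignores the labels can improve the leading term of Theorem 4. We do not claim that the terms $m/K$ and $K/d$ are optimal.

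# Appendix

## A Proofs for Section 3

**Proof of Lemma 3.1.** Let $x\in C_k^0\cap S_\varepsilon$, $z=f(x)$ and $\alpha=\alpha_k$. Passing through a closest pair of views shows that every view of every sample in $C_k^0\cap S_\varepsilon$ is mapped within $\varepsilon+L\delta+\varepsilon=D$ of $z$.

Suppose $\|z-\mu_\ell\|\le\|z-\mu_k\|$ for some $\ell\ne k$. Put $g=\|\mu_\ell-\mu_k\|>0$, $u=(\mu_\ell-\mu_k)/g$ and $c=u^\top(\mu_k+\mu_\ell)/2$. Then $u^\top z\ge c$, and therefore
$$c-g/2=u^\top\mu_k\ge(1-\alpha)(c-D)-\alpha,\qquad c+g/2=u^\top\mu_\ell\le1.$$
Eliminating $c$ gives $(1+\alpha)g/2\le(1-\alpha)D+2\alpha$. This contradicts $\Gamma_k>\psi(\alpha,D)$.

For sharpness, we may assume $(\alpha,D)\ne(0,0)$. Let $f$ be the identity on $[-1,1]$, and take $A(x)=\{x\}$, $\varepsilon=0$ and $\delta=D$. Choose $z\in(z_0,1)$, where $z_0=(1-\alpha)(1-D)/(1+\alpha)$. Class 2 is the point $1$. Class 1 has conditional masses $\alpha$, $1-\alpha-\zeta$ and $\zeta$ at $-1$, $z-D$ and $z$, and the last two points form $C_1^0$. For small $\zeta$,
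$$2z-\mu_1-\mu_2=(1+\alpha)(z-z_0)-\zeta D>0,$$
so $z$ is misclassified. Letting $\zeta\to0$ and then $z\to z_0$ gives $\Gamma_1\to2(1-z_0)=\psi(\alpha,D)$. ∎

**Proof of Theorem 1.** Let $R_k=\mathbb P[x\notin S_\varepsilon\mid y=k]$, so that $\alpha_k\le1-\sigma+R_k$.

(a) A class that satisfies the condition of Lemma 3.1 has conditional error at most $\alpha_k$. Any other class has conditional error at most $1$. Average over $k$.

(b) Let $\zeta=(\Gamma-2D-4(1-\sigma))/4\le1$, and consider a class with $\Gamma_k\ge\Gamma$. If $R_k<\zeta$, then $\psi(\alpha_k,D)\le2D+4\alpha_k<\Gamma$, so its error is at most $1-\sigma+R_k$. If $R_k\ge\zeta$, its error is at most $1\le R_k/\zeta$. In both cases the error is at most $1-\sigma+R_k/\zeta$. Average over $k$.

(c) For a center $\mu_k$ of least norm, $\mu_k^\top\mu_\ell\ge-\sqrt{1-\Delta}\ge-1+\Delta/2$. So (1) gives
$$\Delta+\rho+\sqrt{2\rho}<2,\tag{4}$$
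and hence $\rho<1$. The number $\alpha=1-\sigma+R_\varepsilon/p_{\min}$ satisfies $\alpha_k\le\alpha\le\rho$ and $\alpha+(1-\alpha)D\le\rho$. It follows that $D<1$ and $\alpha_k+(1-\alpha_k)D\le\rho$ for every $k$. Thus
$$\psi(\alpha_k,D)\le\frac{2(\rho+\alpha_k)}{1+\alpha_k}\le\frac{4\rho}{1+\rho}\le2\sqrt\rho.$$

Put $q=\sqrt{2\rho}$. We claim that $\Delta\le1-(1-q)^2$. Any $x\in C_k^0\cap S_\varepsilon$ has $\|f(x)-\mu_k\|\le(1-\alpha_k)D+2\alpha_k\le q^2$. If $q\le1$, this gives $\Delta\le1-(1-q^2)^2\le1-(1-q)^2$. If $1<q<\sqrt2$, then (4) gives $\Delta<1/2<1-(1-q)^2$. The claim and (1) now yield
$$\|\mu_k-\mu_\ell\|^2\ge2(1-\Delta)-2\mu_k^\top\mu_\ell>q^2+2q-\Delta\ge2q^2=4\rho.\qquad∎$$

**Proof of Theorem 2.** Let $\bar f(x)=\mathbb E[f(x_1)\mid x]$ and $s(x)^2=\mathbb E[\|f(x_1)-\bar f(x)\|^2\mid x]$. Then
$$a_k=\mathbb E[s^2\mid y=k],\qquad V_k=a_k+\mathbb E[\|\bar f-\mu_k\|^2\mid y=k].$$
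Fix $x$ and $v\in A(x)$. The event $E=\{\|x_1-v\|\le h\}$ has probability $q\ge1/m$. By Cauchy–Schwarz,
$$\|\mathbb E[f(x_1)\mid E]-\bar f(x)\|=\tfrac1q\big\|\mathbb E[(f(x_1)-\bar f(x))(\mathbf 1_E-q)]\big\|\le\sqrt{m-1}\,s(x).$$
Consequently,
$$\|f(v)-\bar f(x)\|\le Lh+\sqrt{m-1}\,s(x).\tag{5}$$
If $x\notin S_\varepsilon$, then (5) forces $2\sqrt{m-1}\,s(x)>\varepsilon-2Lh$. Markov's inequality for $s^2$ gives the bound on $R_\varepsilon$.

For $x,x'\in C_k^0$, apply (5) to a closest pair of views:
$$\|\bar f(x)-\bar f(x')\|\le\sqrt{m-1}\,(s(x)+s(x'))+\eta.\tag{6}$$
Two independent samples of class $k$ both lie in $C_k^0$, except with probability at most $2(1-\sigma)$. Using $(b+c)^2\le\frac32b^2+3c^2$, we get
$$V_k-a_k=\tfrac12\mathbb E\|\bar f(x)-\bar f(x')\|^2\le3(m-1)a_k+\tfrac32\eta^2+4(1-\sigma).$$
This settles the case $\eta>0$.

Now let $\eta=0$. Inequality (6) also holds for each coordinate $f_i$, with its own standard deviation $s_i$. So the closed intervals $\bar f_i(x)\pm\sqrt{m-1}\,s_i(x)$, for $x\in C_k^0$, intersect pairwise. By Helly's theorem on the line they share a point $c_i$. Summing over $i$ gives $\|\bar f(x)-c\|^2\le(m-1)s(x)^2$ on $C_k^0$. This remains true after projecting $c$ onto the unit ball. Hence
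$$V_k-a_k\le\mathbb E[\|\bar f-c\|^2\mid y=k]\le(m-1)a_k+4(1-\sigma).\qquad∎$$

## B Proofs for Section 4

We begin with a lemma that serves both losses.

**Lemma B.1.** *For every $\Gamma>0$, $\operatorname{Err}(G_f)\le\mathbb P[\Gamma_y\le\Gamma]+24(\kappa+\Lambda a)/\Gamma^2$.*

*Proof.* By (5) with $v=x$ and Theorem 2,
$$\mathbb E\|f(x)-\mu_y\|^2\le4L^2h^2+4ma+2V\le6(\kappa+\Lambda a).$$
A misclassified sample has $\|f(x)-\mu_y\|\ge\Gamma_y/2$. Apply Markov's inequality. ∎

### B.1 InfoNCE Loss

Let $\varphi(u)=\log(1+\sum_{j=1}^Ne^{u_j})$, and let $\pi(u)$ be the softmax of $(0,u_1,\dots,u_N)$. Direct calculation gives
$$\varphi(u)=\varphi(u')+\sum_{j\ge1}\pi_j(u')(u_j-u_j')+\mathrm{KL}\big(\pi(u')\,\|\,\pi(u)\big).\tag{7}$$
Also, $\log\pi_1(u)$ is $1$-Lipschitz in $u_1$. Define the matrices $M_{k\ell}=\mu_k^\top\mu_\ell$ and $P_{k\ell}=p_kp_\ell(w_{k\ell}+w_{\ell k})/2$. Then $\nabla\Phi(Q^*)=\beta P$.

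**Lemma B.2.** *There is a matrix $U\succeq0$ with $UQ^*=0$ such that, for every unit-norm encoder,*
$$\langle P,M-Q^*\rangle=\langle U,M\rangle-\sum_kp_kW_k\theta_kV_k.\tag{8}$$
*Moreover, $\theta>0$, $\ \theta_kW_k\le p_kw_{kk}$, $\ w_{kk}\ge\frac12$, and $e^{-2\beta}w_{kk}\le W_k\le1$.*

*Proof.* By first-order optimality, $Q^*$ minimizes $\langle P,Q\rangle$ over $Q\succeq0$ with unit diagonal. The identity matrix is strictly feasible. So semidefinite duality provides $\lambda\in\mathbb R^K$ with $U=P-\operatorname{diag}(\lambda)\succeq0$ and $UQ^*=0$.

The diagonal of $UQ^*=0$ reads $\lambda_k=(PQ^*)_{kk}=p_kW_k\theta_k$. As $M_{kk}-1=-V_k$, identity (8) follows. The inequality $U_{kk}\ge0$ gives $\theta_kW_k\le p_kw_{kk}$.

The function $s\mapsto\Phi(sQ^*)$ is strictly convex. Its derivative at $0$ is a positive multiple of $p^\top Q^*p\ge0$. So its derivative at $1$, which equals $\beta\sum_k\lambda_k$, is positive. Hence $\theta>0$.

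When $y_1=y$ we have $\pi_1^*\ge1/(N+1)$, so $w_{kk}\ge1/2$. The Lipschitz property gives $w_{k\ell}\ge e^{-2\beta}w_{kk}$. Finally, $W_k=\mathbb E[\sum_{j\ge1}\pi_j^*\mid y=k]\le1$. ∎

**Proof of Lemma 4.1.** Given all labels, $z^\top z_j$ has mean $M_{yy_j}$ and $z^\top z^+$ has mean $1-a_y$. Put
$$u_j=\beta(M_{yy_j}-1+a_y),\qquad u_j^*=\beta(Q^*_{yy_j}-1),\qquad\pi=\pi(u).$$
Jensen's inequality and (7) give
$$\mathcal E(f)\ge\beta\langle P,M-Q^*\rangle+\beta\sum_kp_kW_ka_k+\mathbb E\,\mathrm{KL}(\pi^*\|\pi).\tag{9}$$
By (8) and $\langle U,M\rangle\ge0$, the first two terms sum to at least $\beta\sum_kp_kW_k(a_k-\theta_kV_k)$.

For the last term, use the Hellinger bound $\mathrm{KL}(\pi^*\|\pi)\ge\sum_j(\sqrt{\pi_j^*}-\sqrt{\pi_j})^2$. By exchangeability of the negatives,
$$\mathbb E[\mathrm{KL}\mid y=k]\ge N\,\mathbb E\big[(\sqrt{\pi_1^*}-\sqrt{\pi_1})^2\mid y=k\big].$$
Choose $\ell\ne k$ with $\|\mu_k-\mu_\ell\|=\Gamma_k$, and fix $y_2,\dots,y_N$. Denote the value of $(\pi_1^*,\pi_1)$ by $(b^*,b)$ when $y_1=k$, and by $(c^*,c)$ when $y_1=\ell$. With $Z=1+\sum_{j\ge2}e^{u_j^*}\ge1$,
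$$\frac{c^*}{b^*}\le\frac{t(1+Z)}{t+Z}\le\frac{2t}{1+t}=1-T.\tag{10}$$
Put $\chi=e^{-\beta\Gamma_k/2}\le1$. Since $|M_{kk}-M_{k\ell}|\le\Gamma_k$, we have $c\ge\chi^2b$. Therefore
$$\begin{aligned}|\sqrt c-\sqrt{c^*}|+|\sqrt b-\sqrt{b^*}|&\ge(\sqrt c-\sqrt{c^*})+\chi(\sqrt{b^*}-\sqrt b)\\&\ge(\chi-\sqrt{1-T})\sqrt{b^*}\ \ge\ \tfrac12(T-\beta\Gamma_k)\sqrt{b^*}.\end{aligned}$$
So the two squared differences sum to at least $(T-\beta\Gamma_k)_+^2\,b^*/8$. Each of the two values of $y_1$ has probability at least $p_{\min}$, and $N\,\mathbb Eb^*=w_{kk}$. Hence $\mathbb E[\mathrm{KL}\mid y=k]\ge\frac\omega8(T-\beta\Gamma_k)_+^2$. ∎

**Proof of Theorem 3.** Let $\iota=\max_kp_kw_{kk}/\omega$. By Lemma B.2 and Theorem 2, $\sum_kp_kW_k\theta_kV_k\le\iota\omega(\kappa+\Lambda a)$. Lemma 4.1 then gives
$$\frac{\omega T^2}{32}\,\mathbb P\Big[\Gamma_y\le\frac T{2\beta}\Big]\le\mathcal E+\beta\iota\omega(\kappa+\Lambda a).$$
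Lemma B.1 with $\Gamma=T/(2\beta)$ yields
$$\operatorname{Err}(G_f)\le\frac{32}{T^2}\Big[\frac{\mathcal E}\omega+(\beta\iota+3\beta^2)(\kappa+\Lambda a)\Big],\tag{11}$$
which proves (2).

Suppose $\Lambda\theta<1$. Inserting $\theta_kV_k\le\theta(\Lambda a_k+\kappa)$ into Lemma 4.1 gives $\mathcal E/\beta\ge(1-\Lambda\theta)W_{\min}a-\theta\kappa W_{\max}$. Since $\Lambda<1/\theta$,
$$\kappa+\Lambda a\le\frac1{1-\Lambda\theta}\Big(\frac{W_{\max}}{W_{\min}}\kappa+\frac{\mathcal E_+}{\beta\theta W_{\min}}\Big).\tag{12}$$
Substituting this into (11) proves (3).

Now let the classes be balanced. By uniqueness and symmetry, all off-diagonal entries of $Q^*$ are equal. Since $\Phi$ increases with their common value, this value is the least feasible one, $-1/(K-1)$. Write $w=w_{kk}$ and $w'=w_{k\ell}$ for $k\ne\ell$. Then
$$\iota=1,\qquad\omega=\frac wK,\qquad\theta W_k=\frac{w-w'}K,\qquad\frac1\theta=1+\frac{Kw'}{w-w'}.$$
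The first inequality in (10) is now an equality. Hence $t\le w'/w\le2t/(1+t)$, with equality on the right when $N=1$. This gives the bounds on $1/\theta$, and also $\theta W_k\ge T\omega$.

By Jensen's inequality,
$$w=N\,\mathbb E\Big[\Big(2+\sum_{j\ge2}e^{u_j^*}\Big)^{-1}\Big]\ge\frac N{2+N(1/K+t)},$$
so $1/\omega\le H$. Inserting these facts and $T\ge\tanh(\beta/2)$ into (11) and (12) gives the stated constant. ∎

**Proof of Theorem 4.** The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\beta$ and $B$. We may assume that $m/K+K/d+K\xi$ is below a small constant of this kind, since otherwise the claim is trivial. In particular, $K$ is large.

*Step 1: alignment.* By separation and $d\ge K$, the class-wise constant encoder with Gram matrix $Q^*$ is admissible. Thus $\mathcal E(f)\le\xi$. Lemma B.2 gives $W_k\ge e^{-2\beta}/2$ and $\theta_kW_k\le e^{2\beta}p_k$. Lemma 4.1, which does not require $\gamma>0$, and the bound $V_k\le1$ then give
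$$a\lesssim1/K+\xi\lesssim1/K.$$
Since $\kappa\le0.205$, Theorem 2 gives $V\le1/2$.

*Step 2: expansion of the loss under rotations.* For orthogonal matrices $O_1,\dots,O_K$, let $f^O=O_kf$ on the views of class $k$. By separation, $f^O$ is admissible. In this step, $z$, $z^+$, $z_j$ and $\mu_k$ refer to $f^O$. Put
$$g_0=0,\qquad g_j=z^\top z_j\,\mathbf 1\{y_j\ne y\},\qquad u_j^0=\beta(z^\top z_j-g_j-z^\top z^+).$$
The vector $u^0$ does not depend on $O$. By (7),
$$\mathcal L_{\rm InfoNCE}(f^O)=\mathbb E\varphi(u^0)+\beta\,\mathbb E\sum_j\pi_j(u^0)g_j+\mathrm{Rem}(O),$$
where $\mathrm{Rem}(O)$ is the expected KL term.

On the event $y_1\ne y$, we have $\pi_1(u^0)=1/Z$ with
$$Z=e^{\beta z^\top z^+}+N+\sum_{j\ge2:\,y_j=y}\big(e^{\beta z^\top z_j}-1\big)\ge(N+1)e^{-\beta}.$$
This expression does not involve $(y_1,z_1)$. Let $\nu_k=\mathbb E[Nz/Z\mid y=k]$, $\bar\nu=\sum_kp_k\nu_k$ and $\bar\mu=\sum_kp_k\mu_k$. Then
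$$\mathbb E\sum_j\pi_j(u^0)g_j=\bar\nu^\top\bar\mu-\sum_kp_k^2\,\nu_k^\top\mu_k,$$
and the last sum does not depend on $O$.

Let $c_0=N/(N+e^\beta)$, which lies in $[1/(1+e^\beta),1]$. The formula for $Z$ gives
$$|N/Z-c_0|\lesssim(1-z^\top z^+)+\#\{j\ge2:y_j=y\}/N.$$
So $\|\nu_k-c_0\mu_k\|\lesssim a_k+p_k$, and Step 1 gives $\|\bar\nu-c_0\bar\mu\|\lesssim1/K$. Completing the square, we obtain for every $O$
$$-O(K^{-2})\le\bar\nu^\top\bar\mu\le2\|\bar\mu\|^2+O(K^{-2}).\tag{13}$$

By Taylor's formula, the KL term equals $\beta^2\int_0^1(1-s)\operatorname{Var}_{j\sim\pi(u^0+s\beta g)}(g_j)\,ds$. All the softmax weights here are within a factor $e^{2\beta}$ of $1/(N+1)$. So, up to constant factors, $\mathrm{Rem}(O)$ equals
$$\frac1{(N+1)^2}\,\mathbb E\sum_{0\le i<j\le N}(g_i-g_j)^2.\tag{14}$$
This quantity is at most $\mathbb Eg_1^2$.

For a lower bound, apply Jensen's inequality given the labels, which replaces $g_j$ by $\mu_y^\top\mu_{y_j}\mathbf 1\{y_j\ne y\}$. Given $y=k$, these variables are i.i.d. They take the value $0$, and each value $\mu_k^\top\mu_\ell$ with $\ell\ne k$, with probability at least $p_{\min}$. So their variance is at least $p_{\min}J_k^2/2$, where $J_k=\max_{\ell\ne k}|\mu_k^\top\mu_\ell|$. Given $y=k$, the quantity (14) is at least $N^2/(N+1)^2\ge1/4$ times this variance. Hence
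$$\mathbb EJ_y^2/K\lesssim\mathrm{Rem}(O)\lesssim\mathbb Eg_1^2.\tag{15}$$

*Step 3: a good rotation.* Let $q_k=p_k\|\mu_k\|/\sum_\ell p_\ell\|\mu_\ell\|$. The denominator is at least $1-V\ge1/2$, so $q_k\lesssim1/K$. Take orthonormal vectors $e_1,\dots,e_K$ and put $\tilde v_k=e_k-\sum_\ell q_\ell e_\ell$. Then $\sum_kq_k\tilde v_k=0$ and $\tilde v_k^\top\tilde v_\ell=\mathbf 1\{k=\ell\}+O(1/K)$. The unit vectors $v_k=\tilde v_k/\|\tilde v_k\|$ therefore satisfy
$$|v_k^\top v_\ell|\lesssim1/K\quad(k\ne\ell),\qquad\Big\|\sum_kp_k\|\mu_k\|v_k\Big\|\lesssim1/K.$$

Choose the $O_k$ independently. Each is a fixed orthogonal map that sends the center $\mu_k$ of $f$ to $\|\mu_k\|v_k$, followed by a Haar-random orthogonal map that fixes $v_k$. Every resulting encoder $f^O$ has $\|\bar\mu\|\lesssim1/K$.

For a unit vector $b$, the matrix $\mathbb E[O_kb(O_kb)^\top]$ has trace $1$ and is dominated by $v_kv_k^\top+I/(d-1)$. So for unit vectors $b,b'$ and $k\ne\ell$,
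$$\mathbb E\big((O_kb)^\top O_\ell b'\big)^2\le(v_k^\top v_\ell)^2+\frac2{d-1}.$$
Thus some realization of $O$ has $\mathbb Eg_1^2\lesssim K^{-2}+1/d$.

We have $\mathcal L_{\rm InfoNCE}(f)\le\mathcal L_{\rm InfoNCE}(f^O)+\xi$. Cancel the terms that do not depend on $O$. Apply the lower bounds in (13) and (15) to $f$, and the upper bounds to $f^O$. For the centers of $f$, this gives
$$\mathbb EJ_y^2\lesssim1/K+K/d+K\xi.$$

*Step 4: classification.* If $\Lambda a_k\le0.045$, then $\|\mu_k\|^2\ge3/4$ by Theorem 2. If also $J_k\le1/8$, then $\Gamma_k\ge\min_{\ell\ne k}\mu_k^\top(\mu_k-\mu_\ell)\ge5/8$. By Markov's inequality,
$$\mathbb P[\Gamma_y<5/8]\lesssim ma+\mathbb EJ_y^2\lesssim m/K+K/d+K\xi.$$
Take $\varepsilon=2Lh+0.01$. Then $D\le2\eta+0.02\le0.12$, so $2D+4(1-\sigma)\le0.44$. Theorem 2 gives $R_\varepsilon\lesssim m/K$. Theorem 1(b) with $\Gamma=5/8$ completes the proof. ∎

### B.2 Cross-Correlation Loss

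**Proof of Theorem 5.** We have $F=d\,\mathbb E[\bar f\bar f^\top]$ and $\operatorname{tr}F=d(1-a)$. By Cauchy–Schwarz, $a\le\sqrt{\mathcal L_1^{\rm Cross}/d}$. For independent samples $x,x'$, Jensen's inequality given their labels yields
$$\mathcal L_2^{\rm Cross}=d^2\,\mathbb E\big(\bar f(x)^\top\bar f(x')\big)^2-2d(1-a)+d\ge\frac{d^2}{K^2}\|M\|_F^2-d.$$
Let $Q=(KI-\mathbf 1\mathbf 1^\top)/(K-1)$. Since $M\mathbf 1=0$ and $\operatorname{tr}M=K(1-V)$,
$$\frac{\|M\|_F^2}{K^2}=\frac{\|M-Q\|_F^2}{K^2}+\frac{1-2V}{K-1}.$$
If $\|\mu_k-\mu_\ell\|\le1/2$ for some $\ell\ne k$, then $(M-Q)_{k\ell}-(M-Q)_{kk}\ge1/2$. Row $k$ then contributes at least $1/8$ to $\|M-Q\|_F^2$. Therefore
$$\mathbb P[\Gamma_y\le1/2]\le\frac8K\|M-Q\|_F^2\le\frac{8K}{d^2}\Big(\mathcal L_2^{\rm Cross}-\frac{d^2}{K-1}+d\Big)+32V.$$
Now apply $V\le\kappa+\Lambda a$ and Lemma B.1 with $\Gamma=1/2$. ∎

## C Proofs for Section 5

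**Proof of Theorem 6.** Let $v_1,\dots,v_K$ be unit vectors with Gram matrix $Q^*$. The view spaces below are finite, so all encoders on them are Lipschitz.

(a) Lemma B.2 gives $\theta\le1$, so $m\ge2$. Choose $k$ with $\theta_k=\theta$, and a unit vector $e\in\mathbb R^{K+1}$ orthogonal to all the $v_\ell$. Each class $\ell\ne k$ has one sample, whose $m$ views are mapped to $v_\ell$.

Class $k$ has two equally likely samples $x^\pm$. They share one view, which is mapped to $v_k$. The other $m-1$ views of $x^\pm$, including $x^\pm$ itself, are mapped to $\sqrt{1-s^2}\,v_k\pm se$. With $q=1-1/m$, as $s\to0$,
$$\mu_k=(1-O(s^2))v_k,\qquad V_k=qs^2+O(s^4),\qquad a_k=\frac qms^2+O(s^4).$$
Every inner product in the loss is within $O(s^2)$ of its value at $s=0$. So $\mathcal E$ equals the two linear terms of (9), up to $O(s^4)$. Also $\langle U,M\rangle=O(s^4)$, because $UQ^*=0$. By (8),
$$\mathcal E(f)=\beta p_kW_k\,q\Big(\frac1m-\theta\Big)s^2+O(s^4),$$
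which is negative for small $s>0$.

Fix such an $s$. Move a small part of the mass of class $k$ to a third sample. This sample has the same shared view, and its other views, including itself, are mapped to $v_\ell$ for some $\ell\ne k$. It is misclassified, since $\mu_\ell=v_\ell$ and $\|\mu_k\|<1$. By continuity, $\mathcal E$ stays negative. Any two samples of a class share a view, so the augmentation is a $(1,0)$-augmentation.

(b) Take one-point classes and $A(x)=\{x\}$. Map class 2 to $v_1$ and every other class $k$ to $v_k$. Then $\operatorname{Err}(G_f)=1/K$, and $\mathcal E>0$ by uniqueness of $Q^*$.

The simplex is equiangular, so the loss changes only for anchors in classes 1 and 2. Given $y=1$, the inequality $\log(1+u)\le u$ bounds the expected increase by
$$\frac NK\,\mathbb E\frac{1-t}{t+Z}\le\frac NK\,\mathbb E\frac2{1+Z}=2\omega,$$
with $Z$ as in (10). The case $y=2$ is symmetric, so $\mathcal E\le4\omega/K$.

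We have $\omega\le W_k\le1$. The formula for $w$ in the proof of Theorem 3 gives $w\le N/2$ and $w\le1/t$. So each of the three terms of $H$ is at most $1/\omega$. Hence $H\mathcal E\le12/K=12\operatorname{Err}(G_f)$.

(c) Take $K$ heavy points of mass $\sigma/K$ and $nK$ light points of mass $(1-\sigma)/(nK)$, all at least $2/L$ apart. Let $A(x)=\{x\}$, and fix $f$. Give the heavy points distinct labels. Split the light points into $n$ groups of size $K$, and label each group by an independent uniform permutation. Every such labeling is balanced and satisfies Definition 1, with the heavy points as the sets $C_k^0$.

For a fixed classifier, the accuracies on the groups are independent, lie in $[0,1]$, and have mean $1/K$. By Hoeffding's inequality, their average exceeds $1/K+\zeta$ with probability at most $e^{-2n\zeta^2}$.

A nearest-center rule is determined by the signs of $\binom K2$ affine functions on $\mathbb R^d$. By Sauer's lemma, such rules produce only polynomially many in $n$ prediction patterns on the light points, uniformly in $f$. For large $n$, a union bound therefore leaves a labeling on which every nearest-center rule has accuracy at most $1/K+\zeta$ on the light points. This includes $G_f$, and the claim follows. ∎
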